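# A SHORT PROOF OF THE FARID–KAZMI CONVERGENCE THEOREM FOR SPLIT GENERALIZED EQUILIBRIUM, VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farid and Kazmi proved that a viscosity iteration in real Hilbert spaces converges strongly to a common solution, assumed to exist, of a monotone split generalized equilibrium problem, an inverse strongly monotone variational inequality and the fixed point problems of finitely many nonexpansive mappings. We give a short proof of their theorem. At each late step, either the distance to the intended limit shrinks by a prescribed factor, or the new iterate lies in a fixed ball that meets the solution set only at that limit. One compactness argument then finishes the proof, with no auxiliary lemma on sequences. The viscosity weights must tend to zero and have infinite sum, and the other parameters must eventually stay in compact subsets of their admissible ranges. No condition on differences of consecutive parameters is needed.

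*Mathematics Subject Classification:* 47H09, 47H10, 47J25.

*Key words and phrases:* Split generalized equilibrium problem, variational inequality, $K$-mapping, viscosity approximation, strong convergence.

## 1. Introduction

In what follows, $H_1$ and $H_2$ are real Hilbert spaces, the sets $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty, closed and convex, and $A:H_1\to H_2$ is bounded and linear. We write $P_C$ for the metric projection onto $C$ and $\rightharpoonup$ for weak convergence.

Three problems are to be solved at once. The *fixed point problem* for a nonexpansive (that is, $1$-Lipschitz) mapping $T:C\to C$ asks for a point of $\mathrm{Fix}(T)=\{x:Tx=x\}$. The *variational inequality problem* of Hartman and Stampacchia [11], for $B:C\to H_1$, asks for a point of

$$\Omega=\{x\in C:\langle Bx,y-x\rangle\ge0\ \ \forall y\in C\}.\tag{1.1}$$

The third problem descends from the equilibrium problem of Blum and Oettli [7], through the split version studied by Kazmi and Rizvi [13]. Given $F_1,\phi_1:C\times C\to\mathbb R$ and $F_2,\phi_2:Q\times Q\to\mathbb R$, put

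$$G_j(x,y)=F_j(x,y)+\phi_j(y,x)-\phi_j(x,x),\qquad j=1,2.\tag{1.2}$$

The *split generalized equilibrium problem* asks for a point of

$$\Gamma=\{x\in C:\ Ax\in Q,\ \ G_1(x,y)\ge0\ \ \forall y\in C,\ \ G_2(Ax,v)\ge0\ \ \forall v\in Q\}.\tag{1.3}$$

Kangtunyakarn and Suantai [12] combined nonexpansive mappings $T_1,\dots,T_N:C\to C$ and weights $\lambda_{n,i}\in(0,1]$ into the *$K$-mapping*. Their recursive definition amounts to the composition

$$K_n=\big((1-\lambda_{n,N})I+\lambda_{n,N}T_N\big)\cdots\big((1-\lambda_{n,1})I+\lambda_{n,1}T_1\big).\tag{1.4}$$

To approximate a point of $\Theta=\bigcap_{i=1}^N\mathrm{Fix}(T_i)\cap\Gamma\cap\Omega$, Farid and Kazmi [10] proposed the scheme

$$\begin{aligned}
u_n&=J_{1,r_n}\big(x_n+\delta A^*(J_{2,r_n}-I)Ax_n\big),\\
y_n&=P_C(u_n-\mu_nBu_n),\\
x_{n+1}&=\alpha_n\gamma f(K_nx_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nD\big)K_ny_n.
\end{aligned}\tag{1.5}$$

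Here $J_{j,r}$ is the resolvent of $G_j$, written $T_r^{(F_j,\phi_j)}$ in [10]. As in the method of Marino and Xu [15], $f$ is a contraction and $D$ is a strongly positive operator. The iterate $x_n$ may leave $C$, so the term $K_nx_n$ needs a convention. We let $K_n$ also denote any nonexpansive extension of (1.4) to $H_1$, for example its composition with $P_C$. This changes nothing when the iterates stay in $C$.

The proof of strong convergence in [10, Theorem 3.1] compares consecutive iterates and applies a lemma of Suzuki [19]. It then shows that five residuals vanish, identifies a weak cluster point by four separate arguments, and ends with a lemma of Xu [20].

The shortest earlier approach that we know to theorems of this kind treats the scheme as an iteration of one sequence of nonexpansive mappings (see Aoyama [1]) and uses the general results of Aoyama and Kohsaka [3] or Aoyama and Toyoda [4]. In [4, Lemma 3.3] the asymptotic argument is made twice. It is made first along indices at which the distance to the limit does not decrease, following Maingé [14], and then along the whole sequence, in order to apply Xu's lemma. Comparison with a second iteration brings in the contraction or the strongly monotone operator [4, Lemma 4.7], [2]. Saejung and Yotkaew [18] pack the two cases of Maingé's method into one scalar lemma. A related scalar lemma is used in $\mathbb R^n$ by Barros *et al.* [5].

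We keep the reduction to one sequence of mappings, and Maingé's idea of looking back to the last exceptional index, but we change which indices are exceptional. With $z$ the intended limit and $\kappa>0$ a suitable constant, we call $n$ *slow* if

$$\|x_{n+1}-z\|>(1-\kappa\alpha_n)\|x_n-z\|.$$

The other steps contract by definition and need no analysis. A slow step lands in a fixed ball that meets $\Theta$ only at $z$, and this one fact gives both boundedness and the passage from weak to strong convergence. The second asymptotic argument, the comparison iteration and the sequence lemmas all become unnecessary. Compactness of the parameter range also lets us work with a single residual.

Apart from textbook Hilbert space facts, we quote only the classical existence theorem for resolvents, which makes (1.5) meaningful.

## 2. Preliminaries

We use the following standard facts; see [6]. The fixed point set of a nonexpansive mapping on a Hilbert space is closed and convex. A point $u\in C$ equals $P_Cx$ if and only if $\langle x-u,y-u\rangle\le0$ for all $y\in C$. In particular, $\Omega=\mathrm{Fix}(P_C(I-\mu B))$ for every $\mu>0$. Finally,

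$$\|\beta x+(1-\beta)y\|^2=\beta\|x\|^2+(1-\beta)\|y\|^2-\beta(1-\beta)\|x-y\|^2.\tag{2.1}$$

**Definition 2.1.** Let $c>0$. A mapping $M$ is *$c$-inverse strongly monotone* ($c$-ism) if $\langle Mx-Mx',x-x'\rangle\ge c\|Mx-Mx'\|^2$ on its domain. A $1$-ism mapping is called *firmly nonexpansive*.

The projection $P_C$ is $1$-ism. Expanding the inner products shows that $I-J$ is $1$-ism when $J$ is, and that $I-T$ is $\frac12$-ism when $T$ is nonexpansive. Likewise, if $M$ is $c$-ism, $t>0$ and $R=I-tM$, then

$$\|Rx-Rx'\|^2\le\|x-x'\|^2-t(2c-t)\|Mx-Mx'\|^2.$$

Hence $R$ is nonexpansive for $t\le2c$, and for $t<2c$ it also satisfies

$$\|Rx-Rx'\|=\|x-x'\|\quad\Longrightarrow\quad Rx-Rx'=x-x'.\tag{2.2}$$

The hypotheses on the bifunctions are those of [10].

**Assumption 2.2.** For $j=1,2$ and all $x,y$ in $C$ (if $j=1$) or in $Q$ (if $j=2$):

1. $F_j(x,x)=0$ and $F_j(x,y)+F_j(y,x)\le0$;
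2. $F_j(\cdot,y)$ is weakly upper semicontinuous, and $F_j(x,\cdot)$ is convex and lower semicontinuous;
3. $\phi_j$ is weakly continuous, and $\phi_j(\cdot,y)$ is convex;
4. $\phi_j(x,x)-\phi_j(x,y)+\phi_j(y,y)-\phi_j(y,x)\ge0$.

**Lemma 2.3** ([7]; see also [9, Lemma 2.12]). *Let $E$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $G:E\times E\to\mathbb R$ be upper semicontinuous in its first variable, and convex and lower semicontinuous in its second. Suppose that $G(x,x)=0$ and $G(x,y)+G(y,x)\le0$ for all $x,y\in E$. Then for every $r>0$ and $x\in H$ there is $u\in E$ such that*

$$G(u,y)+\frac1r\langle y-u,u-x\rangle\ge0\qquad\forall y\in E.\tag{2.3}$$

Under Assumption 2.2 this applies to $(G,E)=(G_1,C)$ and $(G_2,Q)$. Indeed, items 2 and 3 give the semicontinuity and convexity, and items 1 and 4 give the other two conditions.

The next lemma collects well-known properties of the resolvent. All of its estimates come from one inequality.

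**Lemma 2.4.** *In Lemma 2.3 the point $u=:J_rx$ is unique. The mapping $J_r$ is firmly nonexpansive, $r\mapsto J_rx$ is continuous on $(0,\infty)$ for each $x$, and $\mathrm{Fix}(J_r)=\{u\in E:G(u,y)\ge0\ \forall y\in E\}$.*

*Proof.* Let $u$ and $u'$ solve (2.3) for $(r,x)$ and $(s,x')$, respectively. Test each inequality at the other solution and add. Since $G(u,u')+G(u',u)\le0$, multiplying by $s$ and rearranging gives

$$\|u-u'\|^2\le\Big\langle u-u',\ x-x'+\Big(\frac sr-1\Big)(x-u)\Big\rangle.$$

Taking $s=r$ gives uniqueness and firm nonexpansiveness. Taking $x'=x$ gives $\|J_sx-J_rx\|\le|s/r-1|\,\|x-J_rx\|$. The fixed points are found by putting $u=x$ in (2.3). $\square$

The resolvent $J_{j,r}$ in (1.5) is $J_r$ for $G=G_j$. For a parameter

$$\theta=(r,\mu,\lambda_1,\dots,\lambda_N)\in\Lambda:=(0,\infty)\times(0,2\tau)\times(0,1)^{N-1}\times(0,1],$$

where $\tau>0$, put $M_r=A^*(I-J_{2,r})A$ and $V_i=I-\lambda_i(I-T_i)$. Define $S_\theta:H_1\to C$ by

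$$S_\theta=V_N\cdots V_1\,P_C\,(I-\mu B)\,J_{1,r}\,(I-\delta M_r).\tag{2.4}$$

The proof below uses two classical arguments: the equality case for a composition (compare [8, 12, 16]) and Opial's proof of demiclosedness [17].

**Lemma 2.5.** *Suppose that Assumption 2.2 holds, $B$ is $\tau$-ism, each $T_i$ is nonexpansive, $\delta>0$, $\delta\|A\|^2<1$ and $\Theta\ne\emptyset$. Then for every $\theta\in\Lambda$:*

(i) *$S_\theta$ is nonexpansive;*

(ii) *$\mathrm{Fix}(S_\theta)=\Theta$;*

(iii) *if $\theta_k\to\theta$ in $\Lambda$, $v_k\rightharpoonup w$ and $v_k-S_{\theta_k}v_k\to0$, then $w\in\Theta$.*

*Proof.* (i) Since $I-J_{2,r}$ is $1$-ism and $\delta\|A^*\|^2<1$,

$$\langle M_rx-M_rx',x-x'\rangle\ge\|(I-J_{2,r})Ax-(I-J_{2,r})Ax'\|^2\ge\delta\|M_rx-M_rx'\|^2.\tag{2.5}$$

So every factor in (2.4) has the form $I-tM$ with $M$ a $c$-ism mapping. In order of application, the pairs $(t,c)$ are

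$$(\delta,\delta),\quad(1,1),\quad(\mu,\tau),\quad(1,1),\quad(\lambda_1,\tfrac12),\ \dots,\ (\lambda_N,\tfrac12).$$

Thus all factors are nonexpansive, and all except possibly $V_N$ satisfy (2.2).

(ii) Any $p\in\Theta$ is fixed by each of the mappings

$$I-\delta M_r,\qquad J_{1,r},\qquad P_C(I-\mu B),\qquad V_1,\ \dots,\ V_N,\tag{2.6}$$

and hence by $S_\theta$. Conversely, let $S_\theta w=w$, choose $p\in\Theta$, and apply the factors of (2.4) one after another to both $w$ and $p$. The distance between the two images never increases and ends at its initial value, so it is constant. By (2.2), their difference remains $w-p$ at every stage before $V_N$ is applied.

The mappings (2.6) fix $p$, so those preceding $V_N$ fix $w$ as well, and then $V_Nw=S_\theta w=w$. Therefore $M_rw=0$, $J_{1,r}w=w$, $w\in\Omega$ and $T_iw=w$ for all $i$. The first inequality in (2.5), with $x=w$ and $x'=p$, gives $J_{2,r}Aw=Aw$. By Lemma 2.4, $w\in\Theta$.

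(iii) Each factor of (2.4) is nonexpansive and, at each fixed argument, continuous in $\theta$; for the resolvents this is Lemma 2.4. By the triangle inequality, this pair of properties passes to compositions. Hence $S_{\theta_k}w\to S_\theta w$, and

$$\|v_k-S_\theta w\|\le\|S_{\theta_k}v_k-S_{\theta_k}w\|+o(1)\le\|v_k-w\|+o(1).$$

As $\{v_k\}$ is bounded and $v_k\rightharpoonup w$, it follows that

$$\|w-S_\theta w\|^2=\|v_k-S_\theta w\|^2-\|v_k-w\|^2-2\langle v_k-w,w-S_\theta w\rangle\le o(1).$$

Thus $S_\theta w=w$, and (ii) applies. $\square$

## 3. Main Results

We prove convergence under hypotheses weaker than those of [10]. The original statement is recovered in Corollary 3.2.

**Theorem 3.1.** *Let Assumption 2.2 hold, let $B:C\to H_1$ be $\tau$-ism, let $T_1,\dots,T_N:C\to C$ be nonexpansive, and suppose that $\Theta\neq\emptyset$. Let $f:H_1\to H_1$ be a contraction with constant $\alpha\in(0,1)$. Let $D$ be a bounded self-adjoint linear operator on $H_1$ with $\langle Dx,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$, and let $0<\gamma<\bar\gamma/\alpha$. Let $\delta>0$ satisfy $\delta L<1$, where $L=\|A\|^2$ is the spectral radius of $A^*A$. Assume that $\alpha_n,\beta_n\in(0,1)$, $r_n>0$, $\mu_n\in(0,2\tau)$ and $\lambda_{n,i}\in(0,1]$ satisfy:*

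(i) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(ii) *$0<\liminf\beta_n\le\limsup\beta_n<1$;*

(iii) *$0<\liminf r_n\le\limsup r_n<\infty$;*

(iv) *$0<\liminf\mu_n\le\limsup\mu_n<2\tau$;*

(v) *$\liminf_n\lambda_{n,i}>0$ for $i\le N$, and $\limsup_n\lambda_{n,i}<1$ for $i<N$.*

*Then, for every $x_0\in H_1$, the sequence $\{x_n\}$ given by (1.5) converges strongly to the unique $z\in\Theta$ such that*

$$\langle(D-\gamma f)z,p-z\rangle\ge0\qquad\forall p\in\Theta.\tag{3.1}$$

*Equivalently, $z=P_\Theta(\gamma f+I-D)z$.*

*Proof.* Put $\kappa=(\bar\gamma-\gamma\alpha)/2>0$. By Lemma 2.5, $\Theta$ is closed and convex. The mapping $W=D-\gamma f$ has a Lipschitz constant $\ell$ and satisfies $\langle Wx-Wx',x-x'\rangle\ge2\kappa\|x-x'\|^2$. So for small $t>0$ the mapping $P_\Theta(I-tW)$ is a contraction, with constant $(1-4\kappa t+\ell^2t^2)^{1/2}$. For every $t>0$, including $t=1$, its fixed points are exactly the solutions of (3.1). This gives the existence, the uniqueness and both descriptions of $z$.

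Let $\theta_n=(r_n,\mu_n,\lambda_{n,1},\dots,\lambda_{n,N})$. After discarding finitely many indices, we may assume that all $\theta_n$ lie in a compact subset of $\Lambda$, that $\alpha_n\|D\|\le1-\beta_n$, and that $\kappa\alpha_n<1$. Write

$$S_n=S_{\theta_n},\qquad a_n=\|x_n-z\|,\qquad g=\gamma f(z)-Dz.$$

Then $K_ny_n=S_nx_n$. Both $K_n$ and $S_n$ are nonexpansive and fix $z$, so

$$\|K_nx_n-z\|\le a_n,\qquad\|S_nx_n-z\|\le a_n.\tag{3.2}$$

Call $n$ *slow* if $a_{n+1}>(1-\kappa\alpha_n)a_n$. The rest of the proof consists of three claims.

**Claim 1.** *The sequence $\{x_n\}$ is bounded, and every slow $n$ satisfies*

$$\kappa\|x_{n+1}-z\|^2\le\langle g,x_{n+1}-z\rangle.\tag{3.3}$$

By (1.5),

$$x_{n+1}-z-\alpha_ng=\alpha_n\gamma\big(f(K_nx_n)-f(z)\big)+\beta_n(x_n-z)+\big((1-\beta_n)I-\alpha_nD\big)(S_nx_n-z).$$

The self-adjoint operator in the last term lies between $0$ and $(1-\beta_n-\alpha_n\bar\gamma)I$, so its norm is at most $1-\beta_n-\alpha_n\bar\gamma$. With (3.2) this gives

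$$\|x_{n+1}-z-\alpha_ng\|\le(1-2\kappa\alpha_n)a_n\le(1-\kappa\alpha_n)^2a_n.$$

If $n$ is slow, the right side is at most $(1-\kappa\alpha_n)a_{n+1}$. Taking the inner product with $x_{n+1}-z$, we get

$$a_{n+1}^2-\alpha_n\langle g,x_{n+1}-z\rangle\le(1-\kappa\alpha_n)a_{n+1}^2,$$

which is (3.3). In particular, $a_{n+1}\le\|g\|/\kappa$ for slow $n$, while $a_{n+1}\le a_n$ for all other $n$. Hence $\{x_n\}$ is bounded.

**Claim 2.** *If there are infinitely many slow indices $n$, then $a_{n+1}\to0$ along them.*

By (1.5), (3.2) and boundedness,

$$x_{n+1}=\beta_nx_n+(1-\beta_n)S_nx_n+O(\alpha_n).\tag{3.4}$$

So for slow $n$, (2.1) and (3.2) give

$$(1-\kappa\alpha_n)^2a_n^2<a_{n+1}^2\le a_n^2-\beta_n(1-\beta_n)\|x_n-S_nx_n\|^2+O(\alpha_n).$$

By (i) and (ii), $x_n-S_nx_n\to0$ along the slow indices. By (3.4), $x_{n+1}-x_n\to0$ along them too.

Every infinite set of slow indices contains a subsequence along which $\theta_n$ converges in $\Lambda$ and $x_n$ converges weakly to some $w$. Lemma 2.5(iii) gives $w\in\Theta$. Along this subsequence $x_{n+1}\rightharpoonup w$ as well, so (3.3) and (3.1) yield

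$$\limsup\kappa a_{n+1}^2\le\langle g,w-z\rangle\le0.$$

Since the infinite set was arbitrary, the claim follows.

**Claim 3.** *$a_n\to0$.*

If only finitely many indices are slow, then $a_{n+1}\le e^{-\kappa\alpha_n}a_n$ for all large $n$, and $a_n\to0$ because $\sum\alpha_n=\infty$. Otherwise, for large $n$ let $m(n)$ be the last slow index before $n$. Then $m(n)\to\infty$. Steps that are not slow do not increase the distance to $z$, so $a_n\le a_{m(n)+1}\to0$ by Claim 2. $\square$

**Corollary 3.2** (Farid and Kazmi [10, Theorem 3.1]). *Let the mappings and the constants $\gamma,\delta$ be as in Theorem 3.1, with $\Theta\ne\emptyset$. Let $\alpha_n,\beta_n,r_n\in(0,1)$ and $\mu_n\in(0,2\tau)$ satisfy (i), (ii), (iv) and $\liminf r_n>0$. Suppose that $\lambda_{n,i}\to\lambda_i$, where $0<\lambda_i<1$ for $i<N$ and $0<\lambda_N\le1$. Then, for every $x_0\in C$, the sequence (1.5) converges strongly to the point $z=P_\Theta(\gamma f+I-D)z$, which solves (3.1).*

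*Proof.* These hypotheses imply (iii) and (v). $\square$

The statement in [10] also assumes

$$|r_{n+1}-r_n|\to0,\qquad|\mu_{n+1}-\mu_n|\to0,\qquad\sum_n|\lambda_{n,i}-\lambda_{n-1,i}|<\infty,\qquad\frac{\bar\gamma}{\alpha}<\gamma+\frac1\alpha.$$

None of these four conditions is needed.

The problem without a split constraint is a special case.

**Corollary 3.3.** *Keep the hypotheses of Theorem 3.1 other than those on $A,F_2,\phi_2,\delta$. In the definition of $\Theta$, which is still assumed nonempty, replace $\Gamma$ by $\{x\in C:G_1(x,y)\ge0\ \forall y\in C\}$. Replace the first line of (1.5) by $u_n=J_{1,r_n}x_n$. Then $\{x_n\}$ converges strongly to the unique solution $z\in\Theta$ of (3.1).*

*Proof.* Apply Theorem 3.1 with $Q=H_2=H_1$, $A=I$, $\delta=\frac12$ and $F_2=\phi_2=0$, so that $J_{2,r}=I$. $\square$

This contains [10, Corollary 3.2]. Taking also $\phi_1=0$ and $B=0$ gives [10, Corollary 3.3].

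**Remark 3.4.** Inequality (3.3) places $x_{n+1}$ in the closed ball with centre $z+g/(2\kappa)$ and radius $\|g\|/(2\kappa)$. By (3.1), this ball meets $\Theta$ only at $z$. In Maingé's method an inequality of this type is obtained at indices with $a_{n+1}\ge a_n$; see, for example, the proof of [4, Lemma 2.10]. That leaves open the possibility that $a_n$ decreases to a positive limit, which is why a second argument is required there. In Claim 1 the available factor $(1-\kappa\alpha_n)^2$ is split in two. One factor produces the ball, and the other, built into the definition of a slow index, rules out that possibility.
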